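# Beyond Learning Rate Schedules: The Dimension–Query–Regret Trade-off under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Fahrbach, Javanmard, Mirrokni, and Worah (2023) bound the cumulative squared gradient norm of SGD on a non-convex loss whose data distribution changes over time. With smoothness $L$, gradient variance $\sigma^2$, and shift $\gamma$ per round, their bound gives regret $O(L\gamma+\sigma\sqrt{L\gamma})$ per round. We determine how far any learner can improve this under mean-square smoothness. In dimension $d$, with $Q$ gradient evaluations per round, the minimax regret per round is

$$
\Theta\Big(L\gamma+\min\Big\{\sigma\sqrt{L\gamma},\ \Big(\sqrt d+\frac{d}{\log Q}\Big)^{1/3}(L\sigma\gamma)^{2/3}\Big\}\Big).
$$

This holds with absolute constants for every $d$ and every $Q$ above a fixed polynomial, including learners that see the data and have unlimited computation. The optimal dimension factor is therefore $d^{1/6}$, and attaining it can require $e^{\Omega(\sqrt d)}$ gradients per round. Six gradients per round give the factor $d^{1/3}$, which polynomially many improve only logarithmically. We also show that no history-dependent learning rate schedule improves the original bound, even in dimension three and with all future distributions known.

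## 1 Introduction

An online learner facing distribution shift must decide how much to trust its old data. For stochastic gradient descent (SGD), the learning rate makes this decision. Fahrbach et al. [12] study it in a model with a fixed, known loss and a changing data distribution. For non-convex losses, they measure regret by the squared gradient norm and shift by the largest change in the expected loss. They then choose the schedule that minimizes a regret upper bound.

How much better could a learner do? The non-convex bound in [12] has no matching lower bound, and the usual lower bounds for noisy gradient feedback do not answer the question. A learner in this model holds the data point itself, so it can evaluate that point's loss anywhere and as often as it likes. Variance reduction uses this freedom, and [12] lists SVRG among its directions for future work.

We answer the question under mean-square smoothness, the standard assumption for variance reduction. The answer depends on the number of parameters $d$, the number $Q$ of gradient evaluations per round, and the noise-to-shift ratio

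$$N:=\frac{\sigma^2}{L\gamma}.$$

The table gives the regret per round in units of $L\gamma$, up to absolute constants, for large $N$.

| Learner | Regret | Status |
|---|---|---|
| SGD with the best schedule, $d\ge3$ | $N^{1/2}$ | tight |
| Six gradients per round | $\min\{N^{1/2},\,d^{1/3}N^{1/3}\}$ | tight up to $\log^{1/3}(d+N)$ |
| $Q$ gradients, $\mathrm{poly}(d,N)\le Q\le e^{\sqrt d}$ | $\min\{N^{1/2},\,(d/\log Q)^{1/3}N^{1/3}\}$ | tight |
| Unrestricted access to the data | $\min\{N^{1/2},\,d^{1/6}N^{1/3}\}$ | tight |

**Dimension.** The bound of [12] is optimal among all learners exactly when $d\gtrsim N$. Below this threshold, it can be improved by a factor of order $(N/d)^{1/6}$ and no more.

**Gradient evaluations.** We obtain the whole trade-off between regret and a super-polynomial gradient budget. For some parameters the data permit a polynomial improvement over SGD, while polynomially many gradients permit only a logarithmic one.

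**Learning rate schedules.** None of the improvement is available through step sizes. This holds for the full class considered in [12], where the step size may be any function of the past data.

Section 2 defines the model. Section 3 states the minimax rate and its upper and lower bounds, and Section 4 treats learning rate schedules. The proofs are in the appendix.

### 1.1 Related work

Without shift, variance reduction finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ gradients instead of $O(\epsilon^{-4})$ [13, 7]. Arjevani et al. [1] prove matching lower bounds for gradient oracles in high dimension, and Drori and Shamir [10] give lower bounds specific to SGD. The gain from variance reduction in that setting is dimension-free, unlike ours. Foster et al. [15] distinguish gradient access from access to entire sample functions for stationary convex problems.

**Connections to online optimization.** The closest lower bound is due to Besbes, Gur, and Zeevi [3]. For strongly convex losses with total sup-norm variation $V$ and one noisy gradient per round, they obtain the minimax dynamic regret $\Theta(\sqrt{VT})$. This corresponds to $N^{1/2}$ in our table. Chen, Wang, and Wang [6] treat other variation norms. Later work studies SGD under minimizer drift [8], the cost of momentum [18], and data retention and optimization budgets in drifting regression [9]. We know of no earlier result that determines, under sup-norm shift, how regret depends on the dimension and on repeated access to samples.

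**Borrowed tools.** Our algorithms use recursive gradient estimates [13, 7], nested windows [19], Gaussian smoothing [11], and multilevel sampling [16]. The uniform estimate in Lemma 3.3 adapts the PAC-Bayesian matrix mean estimator of Catoni and Giulini [5] to nonlinear gradient fields. Placing exponentially many random features in one sample is an idea from Feldman's lower bound for empirical risk minimization [14]. We also use the soft projection of Carmon et al. [4] and rarely revealing noise as in [1].

### 1.2 Overview of techniques

For the upper bounds, we estimate how the gradient *changed* between two time windows. If the loss changed by at most $\delta$, then after Gaussian smoothing at scale $s$ its gradient changed by at most $\delta/s$. The smoothing can be undone using differences of gradients on one sample, whose variance does not involve $\sigma$. This gives the factor $d^{1/3}$.

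To do better, we translate the Gaussian by $\sqrt k$ standard deviations in every direction, which divides the bias by $\sqrt k$. Controlling all directions at once costs $k$ nats, and this does not increase the order of the noise while $k\le\sqrt d$. Simulating the translations takes $e^{O(k)}$ evaluations, up to polynomial factors.

For the lower bounds, we hide the true direction of shift among $M$ decoys, at most $S$ of which are active at any point. The regret grows as $S^{1/3}$. A restricted isometry keeps the loss smooth when $S\log M\lesssim d$. Hiding the direction from the data requires $\log M\gtrsim S$, which gives $S\asymp\sqrt d$. Hiding it from gradient queries requires only $\log M\gtrsim\log Q$, which gives $S\asymp d/\log Q$.

For schedules, we compare SGD with a walk driven by noise alone. In three dimensions, such a walk cannot be reliably steered to a small target by choosing its step lengths.

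## 2 Problem formulation: Gradient-norm regret

The learner knows a loss $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$ that is twice continuously differentiable in its first argument. The data space $\mathcal Z$ is arbitrary. In round $t$, the learner chooses $\theta_t$ and nature chooses a distribution $P_t$, both using the history. A sample $z_t\sim P_t$ is then drawn. Write

$$f_t:=\ell(\cdot,z_t),\qquad F_t:=\mathbb E_{z\sim P_t}\,\ell(\cdot,z),\qquad \mathrm{Reg}(T):=\sum_{t=1}^T\|\nabla F_t(\theta_t)\|^2.$$

This is the regret of [12, Section 5] with batch size one. Let $\mathbb E_t$ denote expectation given everything determined before $z_t$ is drawn. We assume that $F_t$ is finite, that $\nabla F_t=\mathbb E_t\nabla f_t$, and that the following hold for all $t,\theta,\theta'$, with known $L,\gamma>0$ and $\sigma\ge0$.

- **A1.** $\mathbb E_t\|\nabla f_t(\theta)-\nabla F_t(\theta)\|^2\le\sigma^2$.
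- **A2.** $\mathbb E_t\|\nabla f_t(\theta)-\nabla f_t(\theta')\|^2\le L^2\|\theta-\theta'\|^2$.
- **A3.** $\|F_{t+1}-F_t\|_\infty\le\gamma$ and $F_1(0)-\inf F_1\le\gamma T$.

Assumption A2 implies that $F_t$ is $L$-smooth, which is the smoothness condition in [12]. It makes our lower bounds stronger and is an additional hypothesis for our algorithms.

**Definition 2.1 (Gradient budget).** A learner with integer budget $Q$ accesses the samples only through queries. At the end of round $t$, it may adaptively request $Q$ gradients $\nabla f_r(\theta)$, for any $r\le t$ and any $\theta$. A learner with budget $Q=\infty$ sees $z_t$ itself. Learners may be randomized. The minimax regret per round is

$$\mathcal R(Q):=\frac1T\ \sup_{\ell}\ \inf_{\text{learner}}\ \sup_{\text{nature}}\ \mathbb E\,\mathrm{Reg}(T).$$

The symbols $c,C,\lesssim,\asymp$ refer to absolute constants. Throughout, $C_0$ is a sufficiently large absolute constant, and we assume $T\ge C_0(1+N)$.

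## 3 Minimax regret

Define

$$\Phi(D):=L\gamma\big(1+\min\{N^{1/2},(DN)^{1/3}\}\big),\qquad D(Q):=\max\Big\{\sqrt d,\frac d{\log Q}\Big\},\qquad \Lambda:=\lceil 3+d+N\rceil,$$

with $D(\infty)=\sqrt d$.

**Theorem 3.1.** *For every $d\ge1$ and $\Lambda^{C_0}\le Q\le\infty$,*

$$\mathcal R(Q)\asymp\Phi(D(Q)).$$

*For $6\le Q<\Lambda^{C_0}$, we have $\Phi(D(\Lambda))\lesssim\mathcal R(Q)\lesssim\Phi(d)$. These two bounds differ by a factor of at most $(\log\Lambda)^{1/3}$.*

The theorem follows from Theorems 3.2, 3.4, and 3.5 below, since $\mathcal R(Q)$ is nonincreasing in $Q$.

### 3.1 Upper bound on the total regret

Our first method splits the gradient into smoothing scales and runs a STORM recursion [7] at each scale. Coarser scales are less sensitive to shift, so they receive longer memories.

**Algorithm 1 (Multiscale variance reduction).** The inputs are $\eta>0$ and $n=2^J$ with $J\ge1$. Set $\theta_0=\theta_1=0$, $g_{0,j}=0$, $s_0=0$, and $s_j^2=\gamma2^{3j/2}/(L\sqrt d)$ for $1\le j\le J$. Let $p_j\propto2^{j/4}$ be a probability distribution on $\{0,\dots,J-1\}$. In round $t$:

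1. Draw $Z_t\sim\mathsf N(0,I_d)$ and $j_t\sim p$. Define $a_{t,J}(x)=\nabla f_t(x+s_JZ_t)$ and, for $j<J$,
$$a_{t,j}(x)=\frac{\mathbf 1\{j_t=j\}}{p_j}\big(\nabla f_t(x+s_jZ_t)-\nabla f_t(x+s_{j+1}Z_t)\big).$$
2. With $\beta_{t,j}=1/\min\{t,2^j\}$, set
$$g_{t,j}=a_{t,j}(\theta_t)+(1-\beta_{t,j})\big(g_{t-1,j}-a_{t,j}(\theta_{t-1})\big).$$
3. Update $\theta_{t+1}=\theta_t-\eta\sum_{j=0}^Jg_{t,j}$.

Each round uses six gradients, all on the current sample.

**Theorem 3.2.** *The better of tuned SGD and tuned Algorithm 1 has $\mathbb E\,\mathrm{Reg}(T)\lesssim T\,\Phi(d)$.*

A larger budget helps through the next lemma. Its error bound does not involve $\sigma$.

**Lemma 3.3 (Estimating the shift of a gradient).** *Let $I$ be an interval of $m$ rounds, and let $x$ be determined before its first sample is drawn. Fix signs $\chi_r\in\{\pm1\}$ and $\delta>0$. Suppose that $G:=\frac1m\sum_{r\in I}\chi_rF_r$ always satisfies $\|G\|_\infty\le\delta$. For every $1\le k\le\sqrt d$, at most $Cm^5d^2e^{4k}$ queries at the end of $I$ produce $\widehat v$ with*

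$$\mathbb E\|\widehat v-\nabla G(x)\|^2\le CL\delta\sqrt{\frac d{km}}.$$

We apply the lemma to nested windows of lengths $1,2,4,\dots,n$. This carries an accurate gradient estimate from the longest window to the present round.

**Theorem 3.4.** *For $\Lambda^{C_0}\le Q\le\infty$, some learner with budget $Q$ has $\mathbb E\,\mathrm{Reg}(T)\lesssim T\,\Phi(D(Q))$.*

Both upper bounds hold when nature is adaptive.

### 3.2 Lower bound on the total regret

**Theorem 3.5.** *Let $\Lambda\le Q\le\infty$. There are a fixed loss and a random sequence $(P_t)$, chosen before play and satisfying A1–A3, such that every learner with budget $Q$ has*

$$\mathbb E\,\mathrm{Reg}(T)\gtrsim T\,\Phi(D(Q)).$$

*This remains true if each query also returns the loss value and all higher derivatives.*

Every $F_t$ in the construction is strongly convex, so the difficulty does not come from local minima. The construction does use rare samples with large curvature, as A2 permits. In higher dimension these can be removed.

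**Proposition 3.6.** *Let $N\ge1$ and $d\ge C_0N^{3/2}\log(2+N)$. Then the lower bound $\mathbb E\,\mathrm{Reg}(T)\gtrsim T\sigma\sqrt{L\gamma}$ holds for $Q=\infty$ with a loss satisfying $\frac L2I\preceq\nabla^2\ell(\theta,z)\preceq LI$ for all $\theta$ and $z$.*

### 3.3 Case study: Dimension $d=\sqrt N$

In this case, the best regret per round in units of $L\gamma$ is of order

- $N^{1/2}$ for SGD;
- $N^{1/2}/(\log N)^{1/3}$ with a sufficiently large polynomial budget;
- $N^{5/12}$ with unrestricted access to the data.

For fixed $0<a\le1/12$, reaching regret of order $N^{1/2-a}$ requires, and is possible with, $\log Q\asymp N^{3a}$. In particular, the optimal rate costs $e^{\Theta(\sqrt d)}$ gradients per round.

## 4 Learning rate schedules

Consider SGD with $\theta_1=0$ and $\theta_{t+1}=\theta_t-\eta_t\nabla f_t(\theta_t)$. In [12], the step size $\eta_t$ may be any function of $z_1,\dots,z_{t-1}$. Such a schedule can run our algorithms on the side, so a lack of information cannot explain its regret. The obstruction is the direction of the update.

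**Theorem 4.1.** *Let $d\ge3$ and $N\ge7$. There are a loss with $\frac L2I\preceq\nabla^2\ell\preceq LI$ and one deterministic sequence $(P_t)$ satisfying A1–A3 such that every real-valued schedule $\eta_t=\eta_t(z_1,\dots,z_{t-1})$ has*

$$\mathbb E\,\mathrm{Reg}(T)\gtrsim T\sigma\sqrt{L\gamma}.$$

The schedule may be designed with full knowledge of the sequence. For fixed $d$ and large $N$, it still loses a factor of order $N^{1/6}$ to Algorithm 1.

## Conclusion

Under mean-square smoothness, the non-convex bound of [12] is optimal among learning rate schedules from dimension three onward. It is optimal among all learners exactly when $d\gtrsim\sigma^2/(L\gamma)$. Below that threshold, the available improvement is governed by $\sqrt d+d/\log Q$.

Several questions remain. A factor $(\log\Lambda)^{1/3}$ separates our bounds for small budgets. Our algorithms need to know $\gamma$. Our hard samples can contain exponentially many bits, so structured models may allow better rates. Finally, if every individual sample loss is $L$-smooth, our results place the threshold dimension for the optimality of SGD only between $N$ and $N^{3/2}\log N$.

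## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
2. R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.
3. O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
4. Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
5. O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
6. X. Chen, Y. Wang, and Y.-X. Wang. Non-stationary stochastic optimization under $L_{p,q}$-variation measures. *Operations Research*, 2019.
7. A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
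8. J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR*, 2023.
9. Y. Demidovich and P. Richtárik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520.
10. Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
11. J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.
12. M. Fahrbach, A. Javanmard, V. Mirrokni, and P. Worah. Learning rate schedules in the presence of distribution shift. *ICML*, 2023. arXiv:2303.15634.
13. C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
14. V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
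15. D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
16. M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
17. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
18. S. Sahu, C. Hogan, and M. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.
19. D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.

## Appendix A. Proofs of the upper bounds

Write $G^{(s)}(x):=\mathbb E\,G(x+sZ)$ for $Z\sim\mathsf N(0,I_d)$. Gaussian integration by parts gives $\|\nabla G^{(s)}(x)\|\le\|G\|_\infty/s$.

### A.1 From gradient estimates to regret

Consider any iteration $\theta_{t+1}=\theta_t-\eta g_t$ with $\theta_1=0$. By A3,

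$$\sum_{t=1}^T\big(F_t(\theta_t)-F_t(\theta_{t+1})\big)\le F_1(0)-\inf F_T+\gamma T\le3\gamma T.\tag{1}$$

For SGD with $\eta\le1/L$, smoothness and A1 give

$$\mathbb E_t[F_t(\theta_t)-F_t(\theta_{t+1})]\ge\tfrac\eta2\|\nabla F_t(\theta_t)\|^2-\tfrac12L\eta^2\sigma^2.$$

Taking $\eta=1/(L(1+\sqrt N))$ recovers the bound of [12]:

$$\mathbb E\,\mathrm{Reg}(T)\lesssim TL\gamma(1+\sqrt N).\tag{2}$$

For general $g_t$, put

$$\Gamma:=\sum_t\mathbb E\|g_t\|^2,\qquad\mathcal E:=\sum_t\mathbb E\|g_t-\nabla F_t(\theta_t)\|^2.$$

Both are finite for our methods, by induction on $t$ using the error bounds below. Smoothness gives

$$F_t(\theta_t)-F_t(\theta_{t+1})\ge\frac\eta2\Big(\|\nabla F_t(\theta_t)\|^2+(1-L\eta)\|g_t\|^2-\|g_t-\nabla F_t(\theta_t)\|^2\Big).$$

Together with (1), this shows that for $\eta\le1/(2L)$,

$$\mathbb E\,\mathrm{Reg}(T)+\Gamma/2\le6\gamma T/\eta+\mathcal E.\tag{3}$$

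For each method and its value of $D\ge1$, we will prove

$$\mathcal E\le C_1\Big(TL\gamma\sqrt{Dn}+\frac{\sigma^2T}n+L^2\eta^2n\,\Gamma\Big)\tag{4}$$

whenever $n=2^J\ge2$ and $T\ge n\log_2(2n)$. Here $C_1\ge2$ is absolute.

This suffices for regret $O(T\Phi(D))$. If $N\le64$ or $D\ge\sqrt N$, use (2). Otherwise, let $n$ be the largest power of two not exceeding $(N/D)^{2/3}$. Then $4\le n\le N^{2/3}$, so the condition on $T$ holds. Take $\eta=1/(L\sqrt{2C_1n})$. The terms involving $\Gamma$ in (3) and (4) cancel, leaving

$$\mathbb E\,\mathrm{Reg}(T)\lesssim TL\gamma\big(\sqrt{Dn}+N/n\big)\lesssim TL\gamma(DN)^{1/3}.$$

### A.2 Proof of Theorem 3.2

We prove (4) with $D=d$. Set $p_J=1$ and $\bar a_{t,j}:=\mathbb E_ta_{t,j}$. Then

$$\bar a_{t,j}=\nabla F_t^{(s_j)}-\nabla F_t^{(s_{j+1})}\quad(j<J),\qquad\bar a_{t,J}=\nabla F_t^{(s_J)}.$$

These functions sum to $\nabla F_t$.

Fix $j$, put $m=2^j$, and drop the index $j$ from $a,\bar a,g,\beta$. The error $e_t:=g_t-\bar a_t(\theta_t)$ satisfies $e_1=\xi_1$ and, for $t\ge2$,

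$$e_t=(1-\beta_t)(e_{t-1}+b_t+\xi_t')+\beta_t\xi_t,$$

where

$$b_t=(\bar a_{t-1}-\bar a_t)(\theta_{t-1}),\qquad\xi_t=(a_t-\bar a_t)(\theta_t),\qquad\xi'_t=\xi_t-(a_t-\bar a_t)(\theta_{t-1}).$$

Both $(\xi_t)$ and $(\xi'_t)$ are martingale differences. We unroll the recursion and bound its three parts, using $1-\beta_t\le1-1/m$.

*Shift.* This part vanishes for $j=0$. For $j\ge1$, we have $\|b_t\|\le2\gamma/s_j$. Its contribution to $e_t$ thus has squared norm at most $4m^2\gamma^2/s_j^2=4L\gamma\sqrt{dm}$.

*Sampling.* By A1 and A2, $\mathbb E\|\xi_t\|^2$ is at most $L^2s_{j+1}^2d/p_j$ for $j<J$, and at most $\sigma^2+L^2s_J^2d$ for $j=J$. The weights of $\xi_1,\dots,\xi_t$ in $e_t$ are nonnegative, sum to one, and are each at most $1/\min\{t,m\}$. Their squares therefore sum to at most $1/\min\{t,m\}$. Moreover, $\sum_t1/\min\{t,m\}\le2T/m$.

*Movement.* By A2, $\mathbb E\|\xi'_t\|^2\le4L^2\,\mathbb E\|\theta_t-\theta_{t-1}\|^2/p_j$. The squared weights of a given $\xi'_r$, summed over all $t\ge r$, total at most $m$.

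Combining the three parts gives

$$\sum_t\mathbb E\|e_t\|^2\lesssim\frac{TL\gamma\sqrt{d2^j}+L^2\eta^22^j\Gamma}{p_j}+\mathbf 1\{j=J\}\frac{\sigma^2T}n.$$

Since $p_j\gtrsim2^{(j-J)/4}$, the square roots of these bounds are dominated by a geometric series with largest term at $j=J$. Minkowski's inequality now gives (4). ∎

### A.3 Proof of Lemma 3.3

Fix $s>0$, to be chosen at the end, and put $h=s\sqrt k$. All auxiliary random variables are drawn independently of the history through the end of $I$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Step 1: Undoing the smoothing.** With independent $Z_r\sim\mathsf N(0,I_d)$, let

$$\widehat v_1:=\frac1m\sum_{r\in I}\chi_r\big(\nabla f_r(x)-\nabla f_r(x+sZ_r)\big).$$

In the analysis, reveal $Z_r$ together with $z_r$. The centered summands are then martingale differences, and A2 gives

$$\big\|\widehat v_1-(\nabla G(x)-\nabla G^{(s)}(x))\big\|_{L^2}\le Ls\sqrt{d/m}.\tag{5}$$

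It remains to estimate $\nabla G^{(s)}(x)$. We first estimate

$$V(\tau,u):=\big\langle u,\nabla G^{(s)}(x+\tau hu)-\nabla G^{(s)}(x)\big\rangle$$

uniformly over $\tau\in[0,1]$ and unit vectors $u$.

**Step 2: A Gaussian representation.** For $\omega=(\omega_1,\omega_2,\omega_3)\in\mathbb R^{3d}$, define

$$\Delta_r(\omega):=\nabla f_r(x+s\omega_2)-\nabla f_r(x+s\omega_1),\qquad Y_r(\omega):=\chi_rk^{-1/2}\langle\omega_3,\Delta_r(\omega)\rangle.$$

Let $\mu=\sqrt k\,(0,\tau u,u)$ and $\mathsf N_\mu=\mathsf N(\mu,I_{3d})$. Then $\mathrm{KL}(\mathsf N_\mu\|\mathsf N_0)\le k$ and

$$\frac1m\sum_r\int\mathbb E_rY_r\,d\mathsf N_\mu=V(\tau,u).$$

We claim that

$$\int\mathbb E_rY_r^2\,d\mathsf N_\mu\le\nu^2:=9L^2s^2d/k.\tag{6}$$

Integrating $Y_r^2$ over $\omega_3$ gives $\langle u,\Delta_r\rangle^2+\|\Delta_r\|^2/k$. By A2, the second term has mean at most $L^2s^2(k+2d)/k$.

For the first term, write $\omega_2=\sqrt k\,\tau u+\omega_2'$ and $\varphi(y)=\langle u,\nabla f_r(x+sy)\rangle$. Then

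$$\langle u,\Delta_r\rangle=[\varphi(\omega_2)-\varphi(\omega_2')]+[\varphi(\omega_2')-\varphi(\omega_1)].$$

The first bracket has second moment at most $L^2s^2k$ by A2. For the second, symmetry of the Hessian gives $\nabla\varphi(y)=s\nabla^2f_r(x+sy)u$. Assumption A2 and Fatou's lemma then give $\mathbb E_r\|\nabla\varphi(y)\|^2\le L^2s^2$. Apply the Gaussian Poincaré inequality $\operatorname{Var}\varphi(Z)\le\mathbb E\|\nabla\varphi(Z)\|^2$ for each fixed $z_r$. It shows that the second bracket has second moment at most $2L^2s^2$.

The left side of (6) is therefore at most $L^2s^2(2k+5+2d/k)$. Since $1\le k\le d/k$, the claim follows.

**Step 3: Uniform control.** We follow the method of [5]. Let $\psi(y)=\max\{-1,\min\{y,1\}\}$, which is odd and satisfies $e^{\psi(y)}\le1+y+y^2$. Put

$$\lambda:=\nu^{-1}\sqrt{k/m},\qquad\Psi(\omega):=\frac1m\sum_r\psi(\lambda Y_r(\omega)).$$

Iterated conditioning and Tonelli's theorem show that each of

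$$W_\pm:=\int\exp\Big(\sum_r\big[\pm\psi(\lambda Y_r)\mp\lambda\mathbb E_rY_r-\lambda^2\mathbb E_rY_r^2\big]\Big)d\mathsf N_0$$

has expectation at most one. Hence $\zeta:=\log\max\{1,W_+,W_-\}$ satisfies $\mathbb P(\zeta>y)\le2e^{-y}$, and $\mathbb E\zeta^2\le4$.

Apply the variational inequality $\int H\,d\mathsf N_\mu\le\mathrm{KL}(\mathsf N_\mu\|\mathsf N_0)+\log\int e^H\,d\mathsf N_0$ to the two exponents. Using (6), we obtain

$$\sup_{\tau,u}\Big|\frac1\lambda\int\Psi\,d\mathsf N_\mu-V(\tau,u)\Big|\le\frac{2k+\zeta}{\lambda m}.\tag{7}$$

**Step 4: Finitely many queries.** The density of $\mathsf N_\mu$ with respect to $\mathsf N_0$ is $p_\mu(\omega)=\exp(\langle\mu,\omega\rangle-\|\mu\|^2/2)$, and $\int p_\mu^2\,d\mathsf N_0\le e^{2k}$. Put $B=me^{2k}$ and $K=\lceil(Bmd)^2\rceil$. Draw $\omega^1,\dots,\omega^K$ independently from $\mathsf N_0$, and set

$$\widehat V(\tau,u):=\frac1{\lambda K}\sum_{l=1}^K\min\{p_\mu(\omega^l),B\}\,\Psi(\omega^l).$$

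The whole function $\widehat V$ is determined by $2mK$ queries. Since $|\Psi|\le1$, truncating the density changes $\int\Psi\,d\mathsf N_\mu$ by at most $\int p_\mu^2\,d\mathsf N_0/B\le1/m$.

For the sampling error, condition on the data and symmetrize with independent random signs $\epsilon_l$. We use the contraction inequality [17, Theorem 4.12]: for $B$-Lipschitz maps $\varphi_l$ vanishing at zero and a bounded set $\mathcal Y\subset\mathbb R^K$,

$$\Big\|\sup_{y\in\mathcal Y}\Big|\sum_l\epsilon_l\varphi_l(y_l)\Big|\Big\|_{L^2}\le2B\,\Big\|\sup_{y\in\mathcal Y}\Big|\sum_l\epsilon_ly_l\Big|\Big\|_{L^2}.$$

Take $\varphi_l(y)=\Psi(\omega^l)(\min\{e^y,B\}-1)$ and $y_l=\langle\mu,\omega^l\rangle-\|\mu\|^2/2$. After averaging over the $\omega^l$, the norm on the right is at most $(\sqrt{6kd}+k)\sqrt K\le4d\sqrt K$. The omitted sum $\sum_l\epsilon_l\Psi(\omega^l)$ has norm at most $\sqrt K$.

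The uniform sampling error of $\lambda\widehat V$ thus has $L^2$ norm at most $CBd/\sqrt K\le C/m$. With (7), this gives

$$\Big\|\sup_{\tau,u}|\widehat V-V|\Big\|_{L^2}\lesssim\frac k{\lambda m}=3Ls\sqrt{d/m}.\tag{8}$$

**Step 5: Recovering the gradient.** For every unit vector $u$,

$$\Big|\langle u,\nabla G^{(s)}(x)\rangle+\int_0^1V(\tau,u)\,d\tau\Big|=\frac{|G^{(s)}(x+hu)-G^{(s)}(x)|}h\le\frac{2\delta}h.$$

Let $\widehat v_2$ be the least-norm minimizer over $v$ of

$$\max_{\|u\|=1}\Big|\langle u,v\rangle+\int_0^1\widehat V(\tau,u)\,d\tau\Big|.$$

Comparing with the candidate $v=\nabla G^{(s)}(x)$ gives

$$\|\widehat v_2-\nabla G^{(s)}(x)\|\le4\delta/h+2\sup|\widehat V-V|.$$

Set $\widehat v=\widehat v_1+\widehat v_2$. By (5) and (8),

$$\mathbb E\|\widehat v-\nabla G(x)\|^2\lesssim\frac{L^2s^2d}m+\frac{\delta^2}{s^2k}.$$

Choosing $s^2=(\delta/L)\sqrt{m/(kd)}$ gives the stated error. The number of queries is $2m+2mK\le Cm^5d^2e^{4k}$. ∎

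### A.4 Proof of Theorem 3.4

Take $k=\min\{\sqrt d,\frac18\log Q\}\ge1$. We prove (4) with $D=d/k\le8D(Q)$.

In round $t$, let $J_t=\min\{J,\lfloor\log_2t\rfloor\}$. For $0\le j\le J_t$, define

$$I_j=\{t-2^j+1,\dots,t\},\qquad x_j=\theta_{t-2^j+1}.$$

Let $f_{I_j}$ and $F_{I_j}$ denote averages over $I_j$. For $j<J_t$, put $G_j=F_{I_j}-F_{I_{j+1}}$. This is a signed average over $I_{j+1}$, and $\|G_j\|_\infty\le2^j\gamma$. Telescoping gives

$$\nabla F_t(\theta_t)=\nabla F_{I_{J_t}}(x_{J_t})+\sum_{j<J_t}\big[\nabla F_{I_j}(x_j)-\nabla F_{I_j}(x_{j+1})\big]+\sum_{j<J_t}\nabla G_j(x_{j+1}).$$

Define $g_t$ by replacing $F$ with $f$ in the first two terms and applying Lemma 3.3 to each term of the last sum. Every point $x_j$ or $x_{j+1}$ is determined before the samples of the window in which it is used. Martingale orthogonality therefore applies, and we bound the errors as follows.

- The first term has mean squared error at most $\sigma^2/2^{J_t}$. Its sum over $t$ is at most $\sigma^2(T/n+J)\le2\sigma^2T/n$.
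- The $j$th bracket has mean squared error at most
$$2^{-j}L^2\,\mathbb E\|x_j-x_{j+1}\|^2\le L^2\eta^2\sum_{r\in I_{j+1}\setminus I_j}\mathbb E\|g_r\|^2.$$
Its sum over $t$ is at most $L^2\eta^22^j\Gamma$.
- The estimate of $\nabla G_j(x_{j+1})$ has mean squared error at most $CL\gamma\sqrt{D2^j}$.

Minkowski's inequality and summation of the geometric series give (4). Each round uses at most $Cn^5d^2e^{4k}\le C\Lambda^7\sqrt Q\le Q$ queries. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Rescaling and the noiseless term

Suppose an instance satisfies A1–A3 with parameters $(L_0,\sigma_0,\gamma_0)$, and that $N_0:=\sigma_0^2/(L_0\gamma_0)\le N$. Replace its loss by

$$\frac\gamma{\gamma_0}\,\ell(\theta/R,z),\qquad R^2=\frac{\gamma L_0}{\gamma_0L}.$$

The new instance satisfies A1–A3 with $(L,\sigma,\gamma)$, and its regret is multiplied by

$$\frac{L\gamma}{L_0\gamma_0}.\tag{9}$$

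For the term $L\gamma$, take $\ell(\theta,z)=\frac32\|\theta\|^2+z\sin x+1$, where $x$ is the first coordinate of $\theta$. Let each $P_t$ be a point mass at an independent uniform sign. Then $(L_0,\sigma_0,\gamma_0)=(4,0,2)$, and each round has expected regret at least $\inf_x(9x^2+\cos^2x)=1$. This proves $\mathcal R(Q)\gtrsim L\gamma$, and so proves Theorem 3.5 whenever $N$ is bounded by a constant.

### B.2 The hard loss

**Lemma B.1.** *There is $c_0>0$ with the following property. Let $S\ge1$ and $M\ge2$ be integers with $M=2$ or $S\log M\le c_0d$. Then there are unit vectors $w_1,\dots,w_M\in\mathbb R^d$ such that*

$$\|w_i-w_j\|\ge1\quad(i\ne j),\qquad\Big\|\sum_{i\in A}w_iw_i^\top\Big\|\le2\quad(|A|\le S).\tag{10}$$

*Proof.* For $M=2$, take opposite unit vectors. Otherwise, take the columns of a $d\times M$ matrix $W$ with independent uniform entries $\pm d^{-1/2}$. Fix a set of $s$ columns. By [2, Lemma 5.1], with probability at least $1-2C^se^{-cd}$, every $a$ supported on this set satisfies $\frac12\|a\|^2\le\|Wa\|^2\le2\|a\|^2$. Take $s=\min\{M,\max\{2,S\}\}$ and a union bound over at most $M^s$ sets. ∎

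Fix such vectors, an integer $n\ge1$, and numbers $0\le q<q+\varepsilon\le1$.

**The loss.** Let $\phi$ be a smooth odd function with $\phi=0$ on $[-1,1]$, $\phi'=1$ outside $[-2,2]$, $0\le\phi'\le1$, and $|\phi''|\le2$. Thus $|y-\phi(y)|\le2$ for all $y$. Put $\rho^2=S/2$ and

$$\pi(\theta):=\frac\theta{\sqrt{1+\|\theta\|^2/\rho^2}}.$$

A data point is $z=(\xi,b)$, with $\xi\in\{0,60nw_1,\dots,60nw_M\}$ and $b\in\{0,1\}^M$. Define

$$H_z(y):=\langle\xi,y\rangle-\frac1\varepsilon\sum_{j=1}^M(b_j-q)\,\phi(\langle w_j,y\rangle),\qquad\ell(\theta,z):=500\|\theta\|^2+H_z(\pi(\theta))+C_*.$$

The data space is finite and $\pi$ is bounded, so some instance-dependent constant $C_*$ makes $\ell$ nonnegative.

**The distributions.** Under $\Pi_0$, we have $\xi=0$ and the bits are independent $\mathrm{Bernoulli}(q)$. The distribution $\Pi_i$, for $1\le i\le M$, differs in two ways. The bit $b_i$ is $\mathrm{Bernoulli}(q+\varepsilon)$. Independently of the bits, $\xi=60nw_i$ with probability $1/(60n)$, and $\xi=0$ otherwise.

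The mean of $H_z\circ\pi$ is zero under $\Pi_0$. Under $\Pi_i$ it is

$$G_i(\theta):=\langle w_i,\pi(\theta)\rangle-\phi(\langle w_i,\pi(\theta)\rangle),$$

which satisfies $\|G_i\|_\infty\le2$ and $\nabla G_i(0)=w_i$.

Split time into blocks of $3n$ rounds. For each block, draw an independent uniform index $i$ and use $P_t=(1-\alpha_t)\Pi_0+\alpha_t\Pi_i$. The weights $\alpha_t$ are $0,\frac1n,\dots,\frac{n-1}n$, then $n$ copies of $1$, then $\frac{n-1}n,\dots,0$. Leftover rounds use $\Pi_0$. Then

$$F_t=500\|\cdot\|^2+\alpha_tG_i+C_*,$$

so A3 holds with $\gamma_0=2/n$.

**Variance and smoothness.** For $\|y\|<\rho$, define the active set $A(y)=\{j:|\langle w_j,y\rangle|\ge1\}$. If it contained $S$ indices, (10) would give $S\le2\|y\|^2<S$. Hence $|A(y)|<S$. All terms of the sum in $H_z$ with $j\notin A(y)$ vanish near $y$. Applying (10) again,

$$\|\nabla H_z(y)\|\le\|\xi\|+\frac1\varepsilon\Big(2\sum_{j\in A(y)}(b_j-q)^2\Big)^{1/2},\qquad\|\nabla^2H_z(y)\|\le\frac4\varepsilon.\tag{11}$$

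The map $\pi$ is $1$-Lipschitz and takes values in the open ball of radius $\rho$. It also satisfies $\|\nabla^2\langle v,\pi\rangle\|\le3\|v\|/\rho$. To check this, rescale to $\rho=1$ and put $g=(1+\|\theta\|^2)^{-1/2}$. The Hessian is then

$$-g^3\big(v\theta^\top+\theta v^\top+\langle v,\theta\rangle I\big)+3g^5\langle v,\theta\rangle\theta\theta^\top,$$

whose norm is at most $6\|v\|\|\theta\|g^3\le3\|v\|$. Consequently, for any smooth $H$ and $y=\pi(\theta)$,

$$\|\nabla(H\circ\pi)(\theta)\|\le\|\nabla H(y)\|,\qquad\|\nabla^2(H\circ\pi)(\theta)\|\le\|\nabla^2H(y)\|+\frac5{\sqrt S}\|\nabla H(y)\|.\tag{12}$$

Under each $P_t$, we have $\mathbb E\|\xi\|^2\le60n$, and $\mathbb E(b_j-q)^2\le q$ for $j\ne i$. By (11) and (12), A1 and A2 hold with

$$\sigma_0^2=120n+\frac{4(Sq+1)}{\varepsilon^2},\qquad L_0=1000+\frac4\varepsilon+\frac{5\sigma_0}{\sqrt S}.\tag{13}$$

For A2, we bound $\mathbb E\|\nabla^2\ell(\theta,z)\|^2$ by $L_0^2$ and integrate along a segment.

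**Lemma B.2.** *Let $T\ge3n$. On this instance, $\mathbb E\,\mathrm{Reg}(T)\ge cT$ in either of the following cases:*

*(a) $q>0$ and $\big(1+\frac{\varepsilon^2}{q(1-q)}\big)^{3n}\le\sqrt M$, for every learner;*

*(b) $q=0$, $\varepsilon=1$, and $M\ge8nQS$, for every learner with budget $Q$.*

*Proof.* By (12), $\|\nabla G_i\|\le1$ and $\|\nabla^2G_i\|\le7$. Define

$$U_i:=\{\theta:\|1000\,\theta+\nabla G_i(\theta)\|\le1/4\}.$$

Every $\theta\in U_i$ has $\|\theta\|\le1/800$. For $j\ne i$, it follows that

$$\|\nabla G_i(\theta)-\nabla G_j(\theta)\|\ge1-14/800>1/2.$$

The sets $U_i$ are therefore disjoint.

Fix a round with $\alpha_t=1$, and let $i$ be the index of its block. We show that $\mathbb P(\theta_t\in U_i)\le0.9$. This suffices, because at least a sixth of all rounds have $\alpha_t=1$, and each failure costs at least $1/16$. Condition on the earlier blocks and the learner's random seed, which are independent of $i$.

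*(a)* Give the learner $3n$ independent samples from $\Pi_i$, from which it can simulate the whole block. With probability at least $0.95$, all of them have $\xi=0$. The success probability is thus at most $0.05$ plus the best probability of identifying $i$ from the bits alone.

Let $R_i$ be the likelihood ratio of these bits under $\Pi_i$ against $\Pi_0$. Then

$$\mathbb E_{\Pi_0}R_i^2=\Big(1+\frac{\varepsilon^2}{q(1-q)}\Big)^{3n}\le\sqrt M.$$

The best identification probability is

$$\frac1M\,\mathbb E_{\Pi_0}\max_iR_i\le\frac1M\Big(\sum_i\mathbb E_{\Pi_0}R_i^2\Big)^{1/2}\le M^{-1/4}<0.85.$$

*(b)* Consider a reference run in which every sample of this block is $(0,0)$. Let $\mathcal A$ be the union of the sets $A(\pi(\theta))$ over its queries during the block. This set is independent of $i$ and has at most $3nQS$ elements.

Suppose that all real samples in the block have $\xi=0$ and that $i\notin\mathcal A$. Each real sample loss then equals the reference loss or differs from it by $-\phi(\langle w_i,\pi(\cdot)\rangle)$. This difference vanishes near every reference query. By induction over the queries, the two runs coincide, even if values and higher derivatives are returned.

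The reference value of $\theta_t$ lies in at most one of the sets $U_j$. Hence the success probability is at most $0.05+(3nQS+1)/M\le0.55$. ∎

### B.3 Proof of Theorem 3.5

Let $c_1>0$ be a small absolute constant. We use two choices of parameters, each with $1\le S\le\min\{n,S_{\max}\}$ and $n\le N$.

*Hiding from the data.* Take

$$S_{\max}=\max\{1,\lfloor c_1\sqrt d\rfloor\},\qquad q=\tfrac12,\qquad\varepsilon=\tfrac16\sqrt{S/n},\qquad M=2^S.$$

Lemma B.1 applies, because either $M=2$ or $S\log M\le c_1^2d$. Lemma B.2(a) applies because $(1+4\varepsilon^2)^{3n}\le e^{S/3}\le2^{S/2}$.

*Hiding from the queries.* Take

$$S_{\max}=\lfloor c_1d/\log Q\rfloor,\qquad q=0,\qquad\varepsilon=1,\qquad M=8nQS.$$

This choice is needed only if $S_{\max}\ge1$, since otherwise $D(Q)\asymp\sqrt d$. As $Q\ge\Lambda$, we have $M\le8Q^3\le Q^5$, so $S\log M\le5c_1d$. Lemmas B.1 and B.2(b) apply.

In both cases, (13) gives $\sigma_0^2\le336n$ and $L_0\le C\sqrt{n/S}$. Use these upper bounds as the parameters of the instance. Then, for an absolute constant $C_2\ge1$,

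$$N_0\le C_2n^{3/2}S^{1/2},\qquad\frac1{L_0\gamma_0}\asymp\sqrt{nS}.$$

By Section B.1, we may assume $N':=N/C_2\ge1$. Choose

$$S=\min\{S_{\max},\lfloor\sqrt{N'}\rfloor\},\qquad n=\lfloor(N')^{2/3}S^{-1/3}\rfloor.$$

Then $S\le n\le N$ and $N_0\le N$. Lemma B.2 and (9) give regret per round at least

$$cL\gamma\sqrt{nS}\ \gtrsim\ L\gamma\min\{N^{1/2},(S_{\max}N)^{1/3}\}.$$

The larger of the two values of $S_{\max}$ is of order $D(Q)$, which completes the proof. ∎

### B.4 Proof of Proposition 3.6

Use the same construction with

$$n=\lfloor\sqrt N\rfloor,\qquad S=n^2,\qquad q=\frac1{2n},\qquad\varepsilon=\frac12,\qquad M=(1+n)^{6n}.$$

Lemma B.1 applies because $S\log M=6n^3\log(1+n)\le c_0d$. Lemma B.2(a) applies because $\varepsilon^2/(q(1-q))\le n$.

For every $z$, (11) gives $\|\nabla H_z\|\le63n$ on the range of $\pi$. By (12), $\|\nabla^2(H_z\circ\pi)\|\le8+315=323$. Thus $677I\preceq\nabla^2\ell\preceq1323I$, and we may take $L_0=1323$.

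By (13), $\sigma_0^2\le144n$, so $N_0\le n^2\le N$. After rescaling, the Hessian lies between $\frac L2I$ and $LI$. By (9), the regret per round is at least $cL\gamma n\gtrsim\sigma\sqrt{L\gamma}$. ∎

## Appendix C. Proof of Theorem 4.1

Let $n=\lfloor\sqrt{N/7}\rfloor$, and let $x$ denote the first coordinate of $\theta$. For $a\in[-1,1]$, define

$$\ell(\theta,(a,\xi)):=\tfrac32\|\theta+\xi\|^2+a\sin x+1.$$

Its Hessian lies between $2I$ and $4I$. Under $P_t$, the value $a=a_t$ is deterministic. The vector $\xi$ is $\mathsf N(0,nI_3)$ in the first three coordinates and zero in the others. SGD never leaves these three coordinates, so we work in $\mathbb R^3$.

The sequence $a_t$ has period $6n$. It equals $1$ for $n$ rounds, decreases linearly to $-1$ over $2n$ rounds, stays there for $n$ rounds, and returns over $2n$ rounds. Assumptions A1–A3 hold with

$$L_0=4,\qquad\sigma_0^2=27n,\qquad\gamma_0=1/n,$$

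so $N_0\le7n^2\le N$. By (9), it suffices to show that every complete period has expected regret greater than $n/100$.

Suppose that some period does not. Among its first $n$ rounds there is then a round $t$ such that, with $t'=t+3n$,

$$\mathbb E\|\nabla F_t(\theta_t)\|^2+\mathbb E\|\nabla F_{t'}(\theta_{t'})\|^2\le1/100.$$

The minimizers of $F_t$ and $F_{t'}$ are $-y$ and $y$, where $y=(x_0,0,0)$ and $3x_0=\cos x_0$. In particular, $x_0>0.3$. Consider the event

$$E:=\{\|\theta_t+y\|\le0.1,\ \|\theta_{t'}-y\|\le0.1\}.$$

Both functions are $2$-strongly convex, so Markov's inequality gives $\mathbb P(E)\ge3/4$.

Now write $g_r=\nabla F_r(\theta_r)+3\xi_r$ for the stochastic gradient. The samples can be recovered recursively from the $g_r$, so $\eta_r$ is a function of $g_1,\dots,g_{r-1}$. Define a second law $\mathbb P'$ on $(g_r)_{r<t'}$. It agrees with $\mathbb P$ before round $t$ and draws independent $g_r\sim\mathsf N(0,9nI_3)$ for $t\le r<t'$. Under both laws, the step sizes and iterates are the same functions of the $g_r$. By the chain rule,

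$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac1{18n}\sum_{r=t}^{t'-1}\mathbb E\|\nabla F_r(\theta_r)\|^2\le\frac1{1800}.$$

Pinsker's inequality gives $\mathbb P'(E)\ge3/4-1/60$.

Under $\mathbb P'$, however, each increment $-\eta_rg_r$ with $r\ge t$ is spherically symmetric given the past. In $\mathbb R^3$, the average of $1/\|\cdot-y\|$ over a sphere with center $\theta$ and radius $\varrho$ is $1/\max\{\|\theta-y\|,\varrho\}$. Condition on any history with $\|\theta_t+y\|\le0.1$. Then $1/\|\theta_r-y\|$, for $t\le r\le t'$, is a nonnegative supermartingale starting at a value of at most $2$. On $E$, its final value is at least $10$. Hence $\mathbb P'(E)\le1/5$, a contradiction. ∎
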